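# Determinantal Point Process Approximation from Low-Order Inclusion Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anzai and Hino reduced the Kullback–Leibler approximation of a distribution on $2^{[N]}$ by determinantal point processes (DPPs) to an optimization over the diversity matrix. The reduced problem still involves all $2^N-1$ parameters of the target. We show that the inclusion probabilities of order at most $k$ determine both the best improvement over independence and a diversity matrix achieving it, up to an error $\sqrt e\,N/(k+1)$. No assumption is made on the dependence structure or on the conditioning of the kernel. The rate $N/k$ is optimal for both conclusions. We also obtain two global bounds from pairs alone. Under pairwise positive correlation the improvement is at most $\frac13N\log2$, and the constant is sharp. Under repulsion, a fractional matching guarantees an improvement that can exceed the known matching bound by a factor of order $N$.

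## 1 Introduction

Determinantal point processes are standard models for random subsets whose items repel one another [2]. When the data follow another law $p^*$, maximum likelihood aims at the error $\mathrm{KL}(p^*\|\mathrm{DPP})=\inf_{q\in\mathrm{DPP}}\mathrm{KL}(p^*\|q)$. The product $\nu_I$ of the marginals of $p^*$ is a DPP, so the value of modeling repulsion is measured by

$$\Delta(p^*)=\mathrm{KL}(p^*\|\nu_I)-\mathrm{KL}(p^*\|\mathrm{DPP})\ge0 .$$

The main theorem of Anzai and Hino [1] shows that, for each diversity matrix, the first-order inclusion probabilities determine the best quality matrix. What remains is an optimization over the diversity matrix, whose objective contains unbounded interactions of every order. They deduce that $\Delta(p^*)=0$ under a supermodular-order condition on the whole distribution. From pair correlations they obtain local optimality conditions and a matching bound, and they ask for global and quantitatively sharp results. We ask how much of the target the reduced problem really depends on.

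The geometry of the DPP likelihood is studied in [3, 4]. Grigorescu et al. [5] show that some maximum likelihood kernel matches the empirical marginals, and that computing the maximum is NP-hard. These works do not bound the effect of higher-order dependence on the optimum.

Our main result, in Section 3, continues the reduction of [1] from order one to every order $k$. One diversity matrix, computed from the inclusion probabilities up to order $k$, is within $\sqrt e\,N/(k+1)$ of optimal for all targets sharing them. The same data determine $\Delta$ to the same accuracy. Section 6 proves that neither statement can be improved by more than a constant factor.

Section 4 finds the asymptotically largest improvement compatible with pairwise positive correlation. Section 5 gives a guarantee for repulsive targets in which overlapping pairs contribute together.

## 2 Preliminaries

Logarithms are natural, and $c,C$ denote positive absolute constants. For a random subset $Y\subset[N]$, put $X_i=1\{i\in Y\}$, $\sigma_i=2X_i-1$ and $\Sigma=\operatorname{Diag}(\sigma)$. A *target* is any law with $\mu_i=\mathbb EX_i\in(0,1)$ for all $i$. We write $v_i=\mu_i(1-\mu_i)$ and $m_i=2\mu_i-1$. The vector $\eta_{(j)}$ lists the inclusion probabilities $\Pr(A\subset Y)$ with $|A|=j$. The product law with $\mathbb E\sigma_i=s$ for all $i$ is denoted by $U_s$.

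### 2.1 Determinantal point processes

A DPP with real symmetric marginal kernel $O\preceq K\preceq I$ gives the set $Y$ probability $|\det(K-I_{Y^c})|$, where $I_{Y^c}=\operatorname{Diag}(1-X_i)$ [2]. In terms of the symmetric contraction $M=2K-I$, this probability is

$$q_M(Y)=2^{-N}\det(I+\Sigma M).$$

Under $q_M$, the size $|Y|$ is a sum of independent Bernoulli variables whose means are the eigenvalues of $K$ [6]. Its variance is $W(M)=\frac14\operatorname{tr}(I-M^2)$.

Define

$$\mathcal L_p(M)=\mathbb E_p\log\det(I+\Sigma M)=\mathrm{KL}(p\|U_0)-\mathrm{KL}(p\|q_M).\tag{1}$$

With $h$ the binary entropy,

$$\Delta(p)=\max_M\mathcal L_p(M)-\sum_i\bigl(\log2-h(\mu_i)\bigr),\qquad \tfrac12m_i^2\le\log2-h(\mu_i)\le m_i^2.\tag{2}$$

The maximum is over symmetric contractions and is attained by upper semicontinuity.

### 2.2 The first-order reduction

If $\|M\|<1$, then $q_M$ is the $L$-ensemble $p_L(Y)\propto\det L_Y$ with $L=(I+M)(I-M)^{-1}$. Write $L=\sqrt QD\sqrt Q$, where the quality matrix $Q$ is diagonal and the diversity matrix $D\succ O$ has unit diagonal. The relation $p\succeq_{\rm ism}q$ means that $\mathbb E_pf\ge\mathbb E_qf$ for every increasing supermodular $f$.

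**Theorem** ([1, Theorems 1 and 2]). *Let $p^*$ be strictly positive. For each $D$, exactly one $L$-ensemble $\nu_D$ with diversity matrix $D$ has the first-order marginals of $p^*$, and*

$$\mathrm{KL}(p^*\|\mathrm{DPP})=\inf_D\mathrm{KL}(p^*\|\nu_D).\tag{3}$$

*If $p^*\succeq_{\rm ism}\nu_I$, then $\Delta(p^*)=0$.*

The law $\nu_D$ depends only on $D$ and $\mu$, so it is defined for every target. If $L$ has diversity matrix $D$, then $\log(\nu_D/p_L)$ is affine in $X$. Hence

$$\mathrm{KL}(p^*\|p_L)=\mathrm{KL}(p^*\|\nu_D)+\mathrm{KL}(\nu_D\|p_L).\tag{4}$$

Since $\mathcal L_{p^*}(rM)\to\mathcal L_{p^*}(M)$ as $r\uparrow1$, identity (3) also holds for every target.

## 3 Reduction of DPP Approximation to Inclusion Probabilities of Order $k$

**Theorem 1.** *Let $k\ge1$.*

*(i) From $\eta_{(1)},\dots,\eta_{(k)}$ alone one can construct a number $\Delta_k$ and a diversity matrix $D_k$ such that every target $p^*$ with these inclusion probabilities satisfies*

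$$0\le\Delta_k-\Delta(p^*)\le\frac{\sqrt e\,N}{k+1},\qquad \mathrm{KL}(p^*\|\nu_{D_k})\le\mathrm{KL}(p^*\|\mathrm{DPP})+\frac{\sqrt e\,N}{k+1}.$$

*(ii) For all $N\ge N_0(k)$ there are strictly positive targets $p,p'$ with the same inclusion probabilities up to order $k$ such that*

$$\Delta(p)-\Delta(p')\ge\frac{cN}k .$$

*Moreover, every DPP $q$ satisfies $\mathrm{KL}(p^*\|q)\ge\mathrm{KL}(p^*\|\mathrm{DPP})+cN/k$ for at least one $p^*\in\{p,p'\}$. The constant $c>0$ is absolute.*

We prove (i) here and (ii) in Section 6. Replacing a log-determinant by the trace of a polynomial is a familiar device for well-conditioned matrices [7]. Here the determinant can vanish, so we use a one-sided approximation. Trigonometric majorants of $\log|1+z|$ were studied by Carneiro and Vaaler [8]. We need a majorant that is in turn dominated by the log-likelihood of another DPP, up to a small constant.

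**Lemma 1.** *Let $\sinh\delta=\sqrt e/(k+1)$ and $r=e^{-2\delta}$. There is a real polynomial $P_k$ of degree at most $k$ with*

$$\log|1+z|\le\operatorname{Re}P_k(z)\le\log|1+rz|+\delta\qquad(|z|\le1).$$

*Proof.* Put $n=k+1$. For $z=-e^{i\theta}$, let $u=\frac14|1+z|^2=\sin^2(\theta/2)$. The Fejér kernel

$$S(u)=\frac{\sin^2(n\theta/2)}{n^2\sin^2(\theta/2)}$$

is a polynomial of degree $k$ in $u$. It satisfies $S(0)=1$ and $0\le S(u)\le\min\{1,1/(n^2u)\}$ on $[0,1]$. Thus $R(u)=-\int_u^1(1-S(s))\,ds/s$ is a polynomial of degree $k$, and

$$R(u)-\log u=\int_u^1\frac{S(s)}s\,ds\ge0 .$$

Set $y=1/(n^2u)$. The integral is at most $y$ if $y\le1$, and at most $1+\log y$ if $y\ge1$. In both cases it is at most $\log(1+ey)$. Therefore

$$\log u\le R(u)\le\log(u+\sinh^2\delta).$$

On the unit circle, $\log2+\frac12R(u)$ is a cosine polynomial of degree $k$, so it equals $\operatorname{Re}P_k(z)$ for a real polynomial $P_k$. Since $|1+rz|^2=4r(u+\sinh^2\delta)$, both inequalities hold on the circle. They extend to the disk by the maximum principle, because $\log|1+z|$ is subharmonic and the other two functions are harmonic. ∎

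*Proof of Theorem 1(i).* The function $\operatorname{tr}(\Sigma M)^j$ is a polynomial of degree at most $j$ in $X$. Hence

$$\mathcal L^{(k)}(M)=\mathbb E_{p^*}\operatorname{tr}P_k(\Sigma M)$$

depends on $p^*$ only through $\eta_{(1)},\dots,\eta_{(k)}$. The eigenvalues of the real matrix $\Sigma M$ lie in the closed unit disk. Summing Lemma 1 over them gives

$$\mathcal L_{p^*}(M)\le\mathcal L^{(k)}(M)\le\mathcal L_{p^*}(rM)+\delta N .$$

Let $M_k$ maximize $\mathcal L^{(k)}$ over symmetric contractions. Then

$$\max\mathcal L_{p^*}\le\mathcal L^{(k)}(M_k)\le\mathcal L_{p^*}(rM_k)+\delta N\le\max\mathcal L_{p^*}+\delta N,\tag{5}$$

and $\delta\le\sqrt e/(k+1)$.

Define $\Delta_k=\mathcal L^{(k)}(M_k)-\sum_i(\log2-h(\mu_i))$. The first assertion follows from (2) and (5). Let $D_k$ be the diversity matrix of $(I+rM_k)(I-rM_k)^{-1}$. By (4), $\mathrm{KL}(p^*\|\nu_{D_k})\le\mathrm{KL}(p^*\|q_{rM_k})$, and (5) gives the second assertion. ∎

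DPPs have interactions of all orders. Nevertheless, they obey an approximate Pythagorean identity at every level of Amari's hierarchy [9]. For strictly positive $p^*$, let $p^{(k)}$ be the log-linear model with interactions of order at most $k$ and the same $\eta_{(1)},\dots,\eta_{(k)}$.

**Corollary 1.** *For every strictly positive $p^*$,*

$$\bigl|\mathrm{KL}(p^*\|\mathrm{DPP})-\mathrm{KL}(p^*\|p^{(k)})-\mathrm{KL}(p^{(k)}\|\mathrm{DPP})\bigr|\le\frac{\sqrt e\,N}{k+1}.$$

*Proof.* The function $\log(p^{(k)}/\nu_I)$ has degree at most $k$, so $\mathrm{KL}(p^*\|\nu_I)=\mathrm{KL}(p^*\|p^{(k)})+\mathrm{KL}(p^{(k)}\|\nu_I)$. The left side of the claim therefore equals $|\Delta(p^*)-\Delta(p^{(k)})|$. Apply Theorem 1(i) to both targets. ∎

## 4 Attractive Dependence: Global Bounds from Low-Order Conditions

### 4.1 Attraction up to order $k$

Combining Theorem 1(i) with [1, Theorem 2] gives the following bound.

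**Corollary 2.** *Suppose that $p^*$ has the same inclusion probabilities up to order $k$ as some strictly positive $q\succeq_{\rm ism}\nu_I$. Then $\Delta(p^*)\le\sqrt e\,N/(k+1)$.*

For example, a $k$-wise independent target with fair marginals can have $\mathrm{KL}(p^*\|\nu_I)=N\log2-O(k\log N)$. No DPP removes more than $\sqrt e\,N/(k+1)$ of this error.

### 4.2 Pairwise positive correlation

For a strictly positive target with strictly positive pair correlations, $D=I$ is a local minimizer [1, Proposition 2]. The next theorem determines how far it can be from the global minimum.

**Theorem 2.** *If $\operatorname{Cov}(X_i,X_j)\ge0$ for all $i\ne j$, then*

$$\Delta(p^*)\le\sum_i\Bigl(h(\mu_i)-\tfrac83v_i\log2\Bigr)\le\frac{N\log2}3 .$$

*For $N=4^n\ge16$ there is a strictly positive target with strictly positive pair correlations and $\Delta(p^*)\ge\frac13N\log2-C\log N$.*

Put $\psi(w)=\log w/(1-w)$ for $0<w<1$.

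**Lemma 2.** *For each $w\in(0,1)$ there are $A\in\mathbb R$ and $B>0$ with $A+B(1-w)=-\psi(w)$ such that*

$$\Pi_w(z)=\log2-\tfrac A4(1-z)-\tfrac B{16}(3-4z+z^2)$$

*satisfies $\log|1+z|\le\operatorname{Re}\Pi_w(z)$ for $|z|\le1$. Moreover, $[\log(I+T)]_{ii}\le[\Pi_w(T)]_{ii}$ for every real matrix $T$ with $\|T\|<1$.*

*Proof.* Let $-A(1-u)-B(1-u)^2$ be the quadratic that interpolates $\log u$ at $1$ and, to first order, at $w$. Evaluating at $w$ gives the relation between $A$ and $B$. Strict concavity of the logarithm gives $B>0$.

The interpolation remainder is $(u-1)(u-w)^2/(3\xi^3)$ for some $\xi>0$. Hence the quadratic majorizes $\log u$ on $(0,1]$. On the unit circle, with $u=\frac14|1+z|^2$,

$$1-u=\tfrac12\operatorname{Re}(1-z),\qquad(1-u)^2=\tfrac18\operatorname{Re}(3-4z+z^2).$$

The scalar inequality follows by the maximum principle.

The function $\Pi_w(z)-\log(1+z)$ thus has nonnegative real part in the open disk and is real at $0$. By the Herglotz representation, it is a positive mixture of the functions $(1+\zeta z)/(1-\zeta z)$ with $|\zeta|=1$. Each matrix $(I+\zeta T)(I-\zeta T)^{-1}$ has positive semidefinite Hermitian part. This proves the matrix inequality. ∎

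*Proof of the upper bound in Theorem 2.* By (3), it suffices to consider $M$ with $\|M\|<1$ and $M_{ii}=m_i$. Put $T=\Sigma M$ and fix $i$. Since $\sum_{j\ne i}M_{ij}^2<1-m_i^2=4v_i$, there is $t\in(0,1)$ with

$$\sum_{j\ne i}M_{ij}^2m_j=4v_i(2t-1).$$

Set $w=\mu_i(1-t)$ and $w'=(1-\mu_i)t$.

Given $\sigma_i=1$, we have $T_{ii}=m_i$ and $\mathbb E[\sigma_j\mid\sigma_i=1]\ge m_j$. Consequently,

$$\mathbb E\bigl[3-4T_{ii}+(T^2)_{ii}\mid\sigma_i=1\bigr]\ge3-4m_i+m_i^2+4v_i(2t-1)=8(1-\mu_i)(1-w).$$

Lemma 2 now gives

$$\mathbb E\bigl[[\log(I+T)]_{ii}\mid\sigma_i=1\bigr]\le\log2+\tfrac12(1-\mu_i)\psi(w).$$

Given $\sigma_i=-1$, the same computation with $(1-\mu_i,1-t)$ in place of $(\mu_i,t)$ gives the bound $\log2+\frac12\mu_i\psi(w')$.

The function $s\mapsto\psi(e^s)=-s/(e^s-1)$ is increasing and concave, and $ww'\le1/16$. Hence

$$\mathbb E[\log(I+T)]_{ii}\le\log2+\tfrac12v_i\bigl(\psi(w)+\psi(w')\bigr)\le\log2+v_i\psi(\tfrac14)=\log2-\tfrac83v_i\log2 .$$

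Summing over $i$ and using (2) proves the first inequality. By (2) again, each summand is at most $\frac13\log2-(\frac12-\frac23\log2)m_i^2\le\frac13\log2$. ∎

### 4.3 An extremal target

The construction uses the standard quadratic bent function [10]. Let $N=4^n$ and index the items by $\mathbb F_2^{2n}$. Put

$$f(x)=(-1)^{x_1x_2+\dots+x_{2n-1}x_{2n}}.$$

Then $\sum_xf(x)=\sqrt N$ and $f(x+y)=f(x)f(y)(-1)^{[x,y]}$, where $[\cdot,\cdot]$ is a nondegenerate alternating form. The matrix $H_{xy}=N^{-1/2}(-1)^{[x,y]}$ is symmetric, with $H^2=I$ and $\operatorname{tr}H=\sqrt N$.

Let $p_\circ$ be the law of $\sigma_x=f(x+a)$ for uniform $a$. Since $\sigma_x\sigma_y=f(x)f(y)(-1)^{[x+y,a]}$,

$$\mathbb E\sigma_x=N^{-1/2},\qquad\mathbb E\sigma_x\sigma_y=0\quad(x\ne y).\tag{6}$$

**Lemma 3.** *For $0\le r\le1$ and every symmetric contraction $M$,*

$$\mathcal L_{p_\circ}(rH)\ge\frac N3\log(1+r^3),\qquad\mathcal L_{p_\circ}(M)\le\frac N3\log2-\frac{W(M)}5+C\sqrt N .$$

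*Proof.* We first verify the classical Gauss-sum relation for a quadratic form:

$$(H\Sigma H)_{xy}=\frac1N\sum_zf(z+a)(-1)^{[x+y,z]}=\frac{(-1)^{[x+y,a]}f(x+y)}{\sqrt N}=(\Sigma H\Sigma)_{xy}.$$

Thus $(\Sigma H)^3=I$. Also $\operatorname{tr}\Sigma H=1$, so each primitive cube root of unity has multiplicity $(N-1)/3$. It follows that

$$\det(I+r\Sigma H)=(1+r)(1+r^3)^{(N-1)/3},$$

which proves the first bound.

For the second, let $\Pi=\Pi_{1/4}$, so that $\Pi(0)=\log2+\frac14\psi(\frac14)=\frac13\log2$. Harnack's inequality gives

$$\operatorname{Re}\Pi(z)-\log|1+z|\ge\frac{\log2}3\cdot\frac{1-|z|}{1+|z|}\ge\frac{\log2}{12}(1-|z|^2).$$

By Schur's inequality, the squared moduli of the eigenvalues of $\Sigma M$ sum to at most $\operatorname{tr}M^2$. Therefore

$$\mathcal L_{p_\circ}(M)\le\mathbb E\operatorname{tr}\Pi(\Sigma M)-\tfrac13W(M)\log2 .$$

By (6), $|\mathbb E\operatorname{tr}\Sigma M|\le\sqrt N$ and $\mathbb E\operatorname{tr}(\Sigma M)^2=\sum_xM_{xx}^2\ge0$. The quadratic coefficient of $\Pi$ is negative and $\frac13\log2>\frac15$, so the claim follows. ∎

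*Proof of sharpness in Theorem 2.* Give $p_\circ$ weight $1-4/N$, give $U_0$ weight $2/N$, and give each of the sets $\emptyset$ and $[N]$ weight $1/N$. For this strictly positive mixture,

$$\mathbb E\sigma_x\sigma_y=2/N>m_xm_y\qquad(x\ne y).$$

Take $r=1-1/N$. Lemma 3 and the general bound $\det(I+r\Sigma H)\ge(1-r)^N$ give $\mathcal L_{p^*}(rH)\ge\frac13N\log2-C\log N$. The sum in (2) is at most $1$. ∎

## 5 Repulsive Dependence: Improvement from Overlapping Pairs

Proposition 3 of [1] bounds $\Delta$ from below by the total mutual information along a matching of negatively correlated pairs. We allow a *fractional matching*, meaning a symmetric nonnegative matrix with zero diagonal and row sums at most $1$.

For $i\ne j$, put $c_{ij}=\max\{-\operatorname{Cov}(X_i,X_j),0\}$. Let $\kappa\ge1$ be the largest eigenvalue of the correlation matrix of $X$.

**Theorem 3.** *For every target and every fractional matching $x$ with $(v_i+v_j)x_{ij}\le c_{ij}$,*

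$$\Delta(p^*)\ge\frac c\kappa\sum_{i<j}x_{ij}c_{ij}.$$

*In particular, every strongly Rayleigh target satisfies $\Delta(p^*)\ge c\sum_{i<j}c_{ij}^2/(v_i+v_j)$.*

For the uniform law on $N/2$-subsets, $c_{ij}=1/(4(N-1))$. Theorem 3 then gives $\Delta\ge c$, whereas the matching bound is $O(1/N)$.

The proof uses a random kernel and the following estimate, proved in Appendix A. It is a finite-dimensional estimate of the kind used for random matrices with a variance profile [11].

**Lemma 4.** *Let $16s$ be a fractional matching and let $b\in[0,\frac1{16}]^N$. Let $A$ be skew-symmetric, with independent entries $A_{ij}\sim N(0,s_{ij})$ for $i<j$. Then*

$$\Bigl|\mathbb E\log\det(I-\operatorname{Diag}b+A)-\tfrac12\mathbf 1^\top s\mathbf 1+\mathbf 1^\top b\Bigr|\le C\bigl(\|s\mathbf 1-b\|^2+\|s\|_F^2\bigr).$$

*Proof of Theorem 3.* For $J\subset[N]$, let $y_i=X_i$ on $J$ and $y_i=1-X_i$ elsewhere, and put $\bar y=\mathbb Ey$. Call a pair *retained* if $J$ separates it and $\min(\bar y_i,\bar y_j)\le\frac12$. A uniform random $J$ retains each pair with probability at least $\frac14$. We can therefore fix $J$ with

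$$\Gamma:=\sum_{\text{retained }i<j}x_{ij}c_{ij}\ge\tfrac14\sum_{i<j}x_{ij}c_{ij}.$$

For $0<t\le\frac1{16}$, let $s_{ij}=tx_{ij}$ on retained pairs and $s_{ij}=0$ otherwise. Take $A$ as in Lemma 4, put $B=\operatorname{Diag}(s\bar y)$, and define

$$F(y)=\log\det\bigl(I+\operatorname{Diag}(y)(A-B)\bigr),\qquad q(Y)=\nu_I(Y)e^{F(y)-F(\bar y)}.$$

Since $e^F$ is positive and affine in each coordinate, $q$ is a probability distribution.

To see that $q$ is a DPP, let $R$ be the $J\times J^c$ block of $(I-B)^{-1/2}A(I-B)^{-1/2}$. Let $R'$ be its submatrix with rows $Y\cap J$ and columns $J^c\setminus Y$. Schur complements give

$$e^{F(y)}\prod_{y_i=1}(1-B_{ii})^{-1}=\det(I+R'R'^\top)=\det L_Y,\qquad L=\begin{pmatrix}I+RR^\top&R\\R^\top&I\end{pmatrix}\succ O .$$

The remaining factors of $q$ only change the quality matrix.

For $y\in[0,1]^N$ and $\zeta=y-\bar y$, apply Lemma 4 with variances $y_iy_js_{ij}$ and with $b_i=y_i(s\bar y)_i$. This yields

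$$\mathbb E_AF(y)=\tfrac12\zeta^\top s\zeta-\tfrac12\bar y^\top s\bar y+O\Bigl(\|s\zeta\|^2+\sum_{i,j}y_i^2y_j^2s_{ij}^2\Bigr).$$

Under $p^*$ we have $\mathbb E\|s\zeta\|^2\le\kappa\sum_{i,j}s_{ij}^2v_j$. If $s_{ij}>0$, then $\mathbb E\zeta_i\zeta_j=c_{ij}$, and both $\mathbb Ey_i^2y_j^2$ and $\bar y_i^2\bar y_j^2$ are at most $\min(\bar y_i,\bar y_j)\le2(v_i+v_j)$. Hence

$$\Delta(p^*)\ge\mathbb E_A\mathbb E_{p^*}[F(y)-F(\bar y)]\ge t\Gamma-C\kappa\sum_{i<j}s_{ij}^2(v_i+v_j)\ge(t-C\kappa t^2)\Gamma .$$

Choosing $C\ge8$ and $t=1/(2C\kappa)$ proves the first claim.

A strongly Rayleigh law has the stochastic covering property [12, Proposition 2.2]. That is, the laws of $Y\setminus\{i\}$ given $X_i=0$ and given $X_i=1$ can be coupled so that the first set is the second plus at most one item. Thus all pair covariances are nonpositive and $\sum_{j\ne i}c_{ij}\le v_i$. The correlation matrix is then similar to the identity minus a substochastic matrix, so $\kappa\le2$. Take $x_{ij}=c_{ij}/(v_i+v_j)$. ∎

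## 6 Targets Attaining the Rate $N/k$

We now prove Theorem 1(ii). By Lemma 3, the target $p_\circ$ rewards kernels for which $|Y|$ is nearly constant. Such kernels are sensitive to shifts of order $1/k$ in the density of $Y$. We hide such a shift from the first $k$ moments, following the moment-matching method for lower bounds in [13].

**Lemma 5.**

*(a) For every symmetric contraction $M$, every $a\in(0,1)$ and every $\theta\ge0$,*

$$\mathrm{KL}(U_a\|q_M)+\mathrm{KL}(U_{-a}\|q_M)\ge\theta aN-2(e^\theta-1-\theta)W(M).$$

*(b) For fixed $\varepsilon\in(0,1)$ and $|s|\le\frac12$,*

$$\limsup_{N=4^n\to\infty}\frac1N\mathrm{KL}(U_s\|q_{(1-\varepsilon)H})\le\sqrt{2/\varepsilon}\;|s|^{3/2}.$$

*Proof.* (a) The Bernoulli representation of $|Y|$ gives Bennett's bound

$$\log\mathbb E_{q_M}e^{\pm\theta(|Y|-\mathbb E_{q_M}|Y|)}\le(e^\theta-1-\theta)W(M).$$

Apply $\mathrm{KL}(p\|q)\ge\mathbb E_pg-\log\mathbb E_qe^g$ with $p=U_{\pm a}$ and with $g$ equal to the corresponding exponent. Adding the two inequalities proves (a).

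(b) Put $r=1-\varepsilon$. The $L$-kernel of $q_{rH}$ equals $e^{\pm\tau}$ on the two eigenspaces of $H$, where $1+\cosh\tau=2/(1-r^2)\le2/\varepsilon$. The DPP $\tilde q$ with kernel $e^\theta L$ has marginal kernel $\lambda I+\beta H$, where

$$0<\beta<\min(\lambda,1-\lambda),\qquad2\lambda-1=\frac{\sinh\theta}{\cosh\theta+\cosh\tau}.$$

Choose $\theta$ so that $2\lambda-1=s$. None of these parameters depends on $N$. From $\cosh\theta\le1+|\sinh\theta|$ and $|s|\le\frac12$, we get $|\sinh\theta|\le4|s|/\varepsilon$. Hence $\theta^2\le2|\sinh\theta|\le8|s|/\varepsilon$.

Let $Z$ be diagonal, with $Z_{xx}=1/\lambda$ for $x\in Y$ and $Z_{xx}=-1/(1-\lambda)$ otherwise. Then

$$\log\frac{\tilde q(Y)}{U_s(Y)}=\log\det(I+\beta ZH)=\sum_{j\ge1}\frac{(-1)^{j+1}}j\operatorname{tr}(\beta ZH)^j,$$

and $\|\beta Z\|\le\rho<1$ for a fixed $\rho$.

Under $U_s$, the diagonal entries of $Z$ are independent and centered. A term of $\mathbb E\operatorname{tr}(ZH)^j$ therefore vanishes unless each of its indices occurs at least twice. There are $O_j(N^{j/2})$ such terms, and the entries of $H$ contribute a factor of modulus $N^{-j/2}$ to each. So this expectation is bounded in $N$ for each $j$. The $j$th summand of the series is at most $N\rho^j$ in modulus, and dominated convergence gives $\mathrm{KL}(U_s\|\tilde q)=o(N)$.

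By Jensen's inequality, $\log(\tilde q/q_{rH})\le\theta(|Y|-\mathbb E_{q_{rH}}|Y|)$. The last expectation is $N/2+O(\sqrt N)$. Thus $\mathrm{KL}(U_s\|q_{rH})\le\theta sN/2+o(N)$, which proves (b). ∎

**Lemma 6.** *Let $k\ge2$, let $\gamma>0$ be at most a small absolute constant, and put $a=\frac12\sin(\gamma/k)$. There are probability measures $\pi,\pi'$ on $[-\frac12,\frac12]$ with the same first $k$ moments such that*

$$\pi'\ge\tfrac14(\delta_a+\delta_{-a}),\qquad\int|s|^{3/2}d\pi\le C\gamma^{1/2}a^{3/2},\qquad\int|s|^{3/2}d\pi'\le Ca^{3/2}.$$

*Proof.* Fix an even, smooth, compactly supported function $\chi$ equal to $1$ on $[-1,1]$. Convolution with $V(\theta)=\sum_j\chi(j/k)e^{ij\theta}$, under the normalized measure on the circle, reproduces trigonometric polynomials of degree at most $k$. Poisson summation gives $|V''(\theta)|\le Ck^3(1+k|\theta|)^{-3}$, where $|\theta|$ is the distance to $0$ on the circle.

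Put $\alpha=\gamma/k$ and consider the signed density

$$\tfrac12V(\theta-\alpha)+\tfrac12V(\theta+\alpha)-V(\theta).$$

Its modulus is at most $C\alpha^2k^3(1+k|\theta|)^{-3}$. Let $\omega$ be its image under $s=\frac12\sin\theta$. Then $\omega$ has the same moments of orders $0,\dots,k$ as $\frac12(\delta_a+\delta_{-a})-\delta_0$, and

$$\int d|\omega|\le C\gamma^2,\qquad\int|s|^{3/2}d|\omega|\le C\alpha^2k^{1/2}\le C\gamma^{1/2}a^{3/2}.$$

The measures $\delta_0+\omega^+$ and $\frac12(\delta_a+\delta_{-a})+\omega^-$ thus have equal moments up to order $k$ and a common mass in $[1,2]$. Normalize them to obtain $\pi$ and $\pi'$. ∎

*Proof of Theorem 1(ii).* We may assume $k\ge2$. First let $N=4^n$, and set

$$p=\tfrac12p_\circ+\tfrac12\int U_s\,d\pi(s),\qquad p'=\tfrac12p_\circ+\tfrac12\int U_s\,d\pi'(s).$$

Both are strictly positive. An inclusion probability of order $j$ under $U_s$ equals $((1+s)/2)^j$, so the two targets agree up to order $k$. Define

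$$\ell(M)=\tfrac13\log2-\tfrac2N\mathcal L_p(M),\qquad\ell'(M)=\tfrac13\log2-\tfrac2N\mathcal L_{p'}(M).$$

Let $N\to\infty$ with $k$ and $\gamma$ fixed. By (1), Lemma 3 and Lemma 5(b),

$$\ell\bigl((1-\varepsilon)H\bigr)\le\varepsilon+\sqrt{2/\varepsilon}\int|s|^{3/2}d\pi+o(1).$$

Fatou's lemma applies here because $\mathcal L_{U_s}((1-\varepsilon)H)\ge N\log\varepsilon$. The same bound holds for $\ell'$ and $\pi'$. Take $\varepsilon=\gamma^{1/3}a$ for $\ell$ and $\varepsilon=a$ for $\ell'$. For large $N$ we obtain

$$\min\ell\le\xi a,\qquad\min\ell'\le C_1a,\qquad\text{where }\xi=C_1\gamma^{1/3}\tag{7}$$

and $C_1$ is a sufficiently large absolute constant.

In the other direction, (1) and (2) give $\mathcal L_{U_s}(M)\le s^2N-\mathrm{KL}(U_s\|q_M)$. Also $\int s^2d\pi'=\int s^2d\pi\le C\gamma^{1/2}a^{3/2}$. Put $w=W(M)/N$. For large $N$, Lemma 3 and Lemma 5(a) give, for all $M$ and all $\theta\ge0$,

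$$\ell(M)\ge\frac w5-\xi a,\qquad\ell'(M)\ge\frac w5+\frac{\theta a}4-\frac{e^\theta-1-\theta}2\,w-\xi a.\tag{8}$$

Put $\theta_1=4(C_1+3)$, and fix $\gamma$ so small that $8e^{\theta_1}\xi\le1$. Then $\xi\le1/32$ and $a\ge c/k$.

With $\theta=\frac12$, inequality (8) gives $\min\ell'\ge(\frac18-\xi)a$. Therefore

$$\Delta(p)-\Delta(p')=\frac N2(\min\ell'-\min\ell)\ge\frac{aN}{32}.$$

Next suppose that $\ell(M)\le\min\ell+\xi a$. By (7) and (8), $w\le15\xi a$. Taking $\theta=\theta_1$ in (8) gives

$$\ell'(M)\ge(C_1+1)a\ge\min\ell'+a .$$

Every DPP thus has excess divergence at least $\xi aN/2$ for one of the two targets.

For general $N$, use the largest power of $4$ not exceeding $N$ and append independent fair items. Marginals and products of DPPs are DPPs. By data processing, the extension leaves the optimal errors unchanged, and each DPP has at least the excess divergence of its marginal on the original items. Both conclusions persist with a smaller $c$. ∎

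## 7 Conclusion

After the quality matrix has been eliminated, the DPP approximation problem is governed by low-order inclusion probabilities. For large ground sets, accuracy $\varepsilon$ per item requires order $\Theta(1/\varepsilon)$ in the worst case, and that order always suffices. This holds both for the optimal improvement and for the choice of a diversity matrix.

The reduction concerns the information needed about the target. It does not give an efficient algorithm, since maximizing $\mathcal L^{(k)}$ is still a nonconvex problem. Its error is measured per item, so sharper bounds may hold when the marginals are small. Corollary 2 also requires an attractive law on the whole ground set. We do not know whether attraction within each $k$-item marginal suffices for a bound $\varepsilon_kN$ with $\varepsilon_k\to0$.

## Appendix A Technical Proofs

*Proof of Lemma 4.* For $t\in[0,1]$, put

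$$G=(I-t\operatorname{Diag}b+\sqrt tA)^{-1},\qquad r_i=G_{ii}-1,\qquad d=s\mathbf 1-b .$$

Gaussian integration by parts gives

$$\frac d{dt}\mathbb E\log\det G^{-1}=\tfrac12\mathbf 1^\top s\mathbf 1-\mathbf 1^\top b+\mathbb E\Bigl[d^\top r+\tfrac12r^\top sr-\tfrac12\sum_{i,j}s_{ij}G_{ij}^2\Bigr].\tag{9}$$

We bound the last expectation uniformly in $t$.

Let $G^{(i)}$ be the corresponding inverse with item $i$ removed, and let $a=(A_{ij})_{j\ne i}$, which is independent of $G^{(i)}$. Every principal submatrix of $G^{-1}$ has symmetric part at least $\frac12I$, so all these inverses have norm at most $2$. For $j\ne i$, Schur's formulas read

$$\frac1{G_{ii}}=1+t(a^\top G^{(i)}a-b_i),\qquad G_{ij}=-\sqrt t\,G_{ii}(a^\top G^{(i)})_j,$$

$$G_{jj}-G^{(i)}_{jj}=-tG_{ii}(G^{(i)}a)_j(a^\top G^{(i)})_j .$$

The second formula gives $\mathbb EG_{ij}^2\le4\sum_ls_{il}\mathbb E(G^{(i)}_{lj})^2$. Let $T=4(I-4s)^{-1}$, which has nonnegative entries and satisfies $T=4I+4sT$ and $\|T\|\le C$. Induction on the number of items shows that $\mathbb EG_{ij}^2\le T_{ij}$, and that the same holds for the inverse of every principal submatrix. Since $\operatorname{tr}s=0$,

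$$\sum_{i,j}s_{ij}\mathbb EG_{ij}^2\le\operatorname{tr}(sT)=4\operatorname{tr}(s^2T)\le C\|s\|_F^2 .$$

Similarly, $V_i=\sum_{j,l}s_{ij}s_{il}(G^{(i)}_{jl})^2$ satisfies $V_i\le1$ and $\sum_i\mathbb EV_i\le\operatorname{tr}(s^2T)\le C\|s\|_F^2$.

Put $e_i=a^\top G^{(i)}a-\sum_js_{ij}G_{jj}$. Given $G^{(i)}$, the form $a^\top G^{(i)}a$ has mean $\sum_js_{ij}G^{(i)}_{jj}$ and variance at most $2V_i$. The third Schur formula gives

$$\sum_js_{ij}|G_{jj}-G^{(i)}_{jj}|\le\sum_js_{ij}\bigl[(G^{(i)}a)_j^2+(a^\top G^{(i)})_j^2\bigr].$$

The right side is a positive semidefinite Gaussian quadratic form with conditional mean $2V_i$, so its conditional second moment is at most $12V_i^2$. Hence $\mathbb E\|e\|^2\le C\|s\|_F^2$.

The first Schur formula gives $r_i=-tG_{ii}\bigl(e_i+(sr)_i+d_i\bigr)$. Thus $\|r\|\le2\|e\|+\frac18\|r\|+2\|d\|$, and

$$\mathbb E\|r\|^2\le C(\|s\|_F^2+\|d\|^2).$$

Substituting these bounds in (9) and integrating over $t$ proves the lemma. ∎
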